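# Optimal Worst-Case Tradeoffs Between Model Passes and Auxiliary Bits in Black-Box Compression with Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Local bits-back coding compresses data with one parallel pass of a coupling flow, provided that many auxiliary bits are available. Those bits can be amortized by chaining datapoints, but chaining is serial. We determine the best worst-case compromise for codes that treat the flow's networks as black boxes and evaluate them subexponentially many times. Suppose that an $r$-bit datapoint has net codelength $h$ and needs $b$ auxiliary bits. On long i.i.d. sequences, with shared randomness, $R$ batched passes and $a$ auxiliary bits per datapoint, one can attain net codelength
$$h+(r-h)\frac{\max(0,\,h-aG)}{h+rG},\qquad G=(1+h/b)^R-1 .$$
We construct smooth flows with three additive coupling layers on which no such black-box code does better, up to lower-order terms. This holds even if only the encoder, or only the decoder, is limited to $R$ passes. We also show that the order of sufficiently many distinct datapoints can supply all the auxiliary bits.

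## 1 Introduction

A generative model is useful for lossless compression when its codelengths are short and its networks can be run on large batches. Coupling flows appear to offer both. Ho, Lohn and Abbeel [1] introduced local bits-back coding, which reaches the dequantization objective of such a flow with a single parallel pass for encoding and another for decoding.

The method borrows auxiliary bits, and it borrows many of them. On CIFAR10, a net codelength of 3.12 bits per dimension comes with about 52 auxiliary bits per dimension [1]. The remedy proposed in [1] is to code long sequences, so that the compressed form of one datapoint provides the auxiliary bits of the next. But then the next datapoint has to wait. Parallel coding pays for the auxiliary bits once per datapoint, and chained coding takes one pass per datapoint.

It is not evident that this conflict is real. A code could evaluate individual layers out of order, search over the dequantization noise, mix the bits of different datapoints algebraically, or make the encoder serial in order to keep the decoder parallel.

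We show that in the worst case none of this improves on a simple schedule, to leading order. Let a datapoint have $r$ raw bits, net codelength $h$ and auxiliary requirement $b$. For $R$ passes and $a$ available auxiliary bits per datapoint, define
$$
G=\Big(1+\frac hb\Big)^{R}-1,\qquad \phi=\frac{\max(0,\,h-aG)}{h+rG},\qquad \Lambda=h+(r-h)\phi . \tag{1}
$$
With shared randomness, geometrically growing batches attain net codelength $\Lambda$ on long i.i.d. sequences (Theorem 1).

Our main result is a matching lower bound for a distribution over smooth three-layer flows (Theorem 3). It covers every code that learns about the flow only by evaluating its networks, a subexponential number of times. On these flows, a single-pass code needs nearly $b$ auxiliary bits for *every* datapoint in order to approach $h$. Without auxiliary bits, coming within a factor $1+\epsilon$ of $h$ takes $\Theta((b/h)\log(1/\epsilon))$ sequential passes, for small fixed $\epsilon$, $b\ge h$ and $r\ge2h$. Sampling and density evaluation take one pass.

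The lower bound loses a logarithmic number of bits per datapoint, and a loss of this kind is real. The order of $n$ distinct datapoints holds about $n\log n$ bits that can be used as auxiliary bits at no cost (Theorem 2). For large datasets and codes with nearly linearly many evaluations, this determines the number of passes needed to come within one bit of $h$ on our flows, up to rounding, when $h/r$ is a constant below $1/2$ (Corollary 4).

## 2 Preliminaries

Logarithms have base 2.

**Codes with auxiliary bits.** The encoder receives i.i.d. datapoints $x_1,\dots,x_n\in\{0,1\}^r$ and $an$ independent uniform auxiliary bits, where $a\ge0$. It sends a message $M$, from which the decoder must recover the data and the auxiliary bits. The *net codelength* is $\mathbb E|M|/n-a$. The parties may share a random string independent of everything else. Messages belong to a fixed prefix-free set that does not depend on the model. A length header of $O(\log|M|)$ bits ensures this.

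**Passes.** An additive coupling layer [2] maps $(y_1,y_2)$ to $(y_1,\,y_2+g(y_1))$, or does the same with the halves exchanged. We call $g$ its *network*. A *black-box code* may evaluate each network and its derivatives at any real input, but has no other access to it. All other computation is free.

In one *pass*, each network is called at most once, on a batch of any size. The networks may be called in any order, with arbitrary computation in between. A code has *budget* $Q$ if it makes at most $Q$ individual evaluations, divided in advance between encoder and decoder. Limits on passes and evaluations apply on all inputs.

**Bits-back codecs.** An *$(r,b,h)$-codec*, with $0<h<r$, is an injective map $C(x,u)$ from datapoints $x$ and strings $u\in\{0,1\}^b$ into a fixed prefix-free set. Both $C$ and $C^{-1}$ are computed in one pass. For random $x$ and independent uniform $u$, the *net length* $|C(x,u)|-b$ has mean $h$. We write $v$ for its variance.

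Local bits-back coding with dequantization [1, Algorithm 3] gives such a codec. Start with $u$ on the stack, encode $x$, and output the final stack with a length header. If the stack runs out, output a flag followed by $(x,u)$. Apart from the header and this fallback, $h$ is the net codelength studied in [1].

## 3 Passes versus auxiliary bits

Sections 3.1 and 3.2 turn any codec into a code with few passes. Sections 3.3 and 3.4 give flows on which these codes are essentially optimal.

### 3.1 Growing batches

A stack of $c$ bits can support a batch of $c/b$ datapoints, after which it holds about $c(1+h/b)$ bits. Algorithm 1 stores just enough datapoints uncompressed for this growth to cover the rest in $R$ passes. It is a batched version of the start-up procedure of HiLLoC [3].

With $\phi$ as in (1), set
$$
c=n(a+r\phi),\qquad t_j=\frac ch\Big[\Big(1+\frac hb\Big)^j-1\Big],\qquad N_j=\min\big(n-\lceil\phi n\rceil,\ \lceil t_j\rceil\big),
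$$
and let $n_j=N_j-N_{j-1}$.

> **Algorithm 1.** Encoding with growing batches (decoding in Appendix B)
>
> 1. Put the auxiliary bits and $\lceil\phi n\rceil$ raw datapoints on a stack.
> 2. For $j=1,\dots,R$, process the next $n_j$ datapoints:
>    - (a) If the stack has fewer than $bn_j$ bits, fill it to that length with zeros at the bottom.
>    - (b) Pop $bn_j$ bits, XOR them with fresh shared random bits, and split the result into strings $u_i$.
>    - (c) Compute all codewords $C(x_i,u_i)$ in one pass and push them.
> 3. Output the stack.

**Theorem 1.** *Given an $(r,b,h)$-codec, i.i.d. data and shared randomness, Algorithm 1 is lossless and uses $R$ passes on each side. Its expected output length, before the length header, is at most*
$$n(a+\Lambda)+r+b+2\sqrt{nv}.$$

*Proof.* The definition of $\phi$ gives $(a+r\phi)G\ge h(1-\phi)$. Hence $t_R\ge n(1-\phi)$, and every datapoint is covered. Since $b(t_j-t_{j-1})=c+ht_{j-1}$, every nonempty batch satisfies
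$$bn_j\le c+hN_{j-1}+b.$$

Let $Y_j$ be the total net length of the first $j$ batches. The initial stack has $c_0=an+r\lceil\phi n\rceil\ge c$ bits. The number of zeros ever added is therefore
$$\max\Big(0,\ \max_j\,(bn_j-c_0-Y_{j-1})\Big)\le b+\Delta,\qquad\text{where }\Delta=\max_j|Y_j-hN_j|.$$
The XOR makes the pairs $(x_i,u_i)$ i.i.d., so Doob's inequality gives $\mathbb E\Delta\le2\sqrt{nv}$. The output has at most $c_0+Y_R+b+\Delta$ bits, and $c_0+\mathbb EY_R\le n(a+\Lambda)+r$. ∎

### 3.2 Using the order of the data as auxiliary bits

When $a=0$, Algorithm 1 pays for its initial stack by leaving data uncompressed. There is a free alternative. A batch of distinct datapoints consists of a set and an ordering. The ordering can be written down without the model, and its cost is recovered by storing the codewords of the batch as a set.

Indeed, for a prefix-free set $\mathcal C$ and any $\ell\ge1$,
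$$\sum_{\{c_1,\dots,c_\ell\}\subseteq\mathcal C}\ell!\prod_{i}2^{-|c_i|}\le\Big(\sum_{c\in\mathcal C}2^{-|c|}\Big)^{\ell}\le1 .$$
By Kraft's theorem, the $\ell$-element subsets of $\mathcal C$ have a prefix code with lengths
$$\Big\lceil\sum_i|c_i|-\log \ell!\Big\rceil. \tag{2}$$
This code needs no model evaluations. Practical set codes are given in [4, 5].

> **Algorithm 2.** Encoding without auxiliary bits (decoding in Appendix B)
>
> 1. If two datapoints coincide, output the flag 0 and the raw data.
> 2. Otherwise split the data into consecutive batches of sizes $n_1,\dots,n_R$ and sort each batch. Put the $R$ sorting permutations on a stack, using $\lceil\sum_j\log n_j!\rceil$ bits.
> 3. Run step 2 of Algorithm 1 on the sorted batches, pushing each batch of codewords as a set by (2).
> 4. Output the flag 1 and the stack.

**Theorem 2.** *Consider an $(r,b,h)$-codec, i.i.d. data and shared randomness. Let $p_{\rm coll}$ be the probability that two datapoints coincide. Suppose that $\log n<h$ and*
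$$\Big(\log\frac{n}{eR}-\frac bn\Big)\Big(1+\frac{h-\log n}{b}\Big)^{R}\ge h. \tag{3}$$
*For suitable batch sizes, Algorithm 2 is lossless and uses $R$ passes on each side. Its expected output length, before the length header, is at most*
$$nh+R+2+2\sqrt{nv}+nr\,p_{\rm coll}.$$

*Proof.* Put $s=\log(n/(eR))$ and $h'=h-\log n$. With $N_j=n_1+\dots+n_j$, choose
$$n_j=\min\big(n-N_{j-1},\ \lfloor(sn+h'N_{j-1})/b\rfloor\big).$$
Let $K_j=sn+h'N_j-b$. While $N_j<n$ we have $n_j\ge K_{j-1}/b$, so $K_j\ge(1+h'/b)K_{j-1}$. If $N_R<n$, then (3) gives $K_R\ge hn$, whereas $K_R<(s+h')n<hn$. Thus $N_R=n$.

By convexity, $\sum_j\log n_j!\ge\sum_jn_j\log(n_j/e)\ge sn$. Define $Y_j$ and $\Delta$ as in Theorem 1, whether or not there is a collision. Sorting does not change the joint distribution of the batch totals, so $\mathbb EY_R=nh$ and $\mathbb E\Delta\le2\sqrt{nv}$.

Suppose there is no collision. Ignoring added zeros, the stack before batch $j$ has length at least
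$$sn+Y_{j-1}-N_{j-1}\log n\ \ge\ bn_j-\Delta .$$
So at most $\Delta$ zeros are added in all. The terms $\log n_j!$ cancel between the initial stack and (2), and the output has at most $Y_R+\Delta+R+2$ bits. This expression is always at least 1, and a collision costs $1+nr$ bits. Taking expectations proves the bound. ∎

### 3.3 A hard family of flows

Take an even dimension $d$, pixels with $w$ bits, and dequantization precision $2^{-k}$ with $k\ge1$. Set $r=wd$ and $b=kd$, and fix an integer $1\le h<r$.

Rescale so that discretization bins have side 1, and put $T=2^{w+k}$. A datapoint $x$ with discretized noise $u\in\{0,1\}^b$ is then a bin index $(\xi,\eta)$, where $\xi,\eta\in\{0,\dots,T-1\}^{d/2}$. Fix a box $Z\subseteq\{0,\dots,T^2-1\}^{d/2}$ with $2^{b+h}$ points.

Choose a set $S\subset\{0,1\}^r$ of size $2^h$ uniformly at random, and then a uniformly random bijection
$$\pi:S\times\{0,1\}^b\to Z .$$
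The data distribution is uniform on $S$, so its entropy is $h$. Define three functions on $\mathbb Z^{d/2}$, equal to zero wherever they are not specified:
$$
\begin{aligned}
\bar g_1(\eta)&=T\eta &&\text{for }\eta\in\{0,\dots,T-1\}^{d/2},\\
\bar g_2(\xi+T\eta)&=\pi(\xi,\eta)-\eta &&\text{for }(\xi,\eta)\in S\times\{0,1\}^b,\\
\bar g_3(\pi(\xi,\eta))&=-(\xi+T\eta) &&\text{for }(\xi,\eta)\in S\times\{0,1\}^b .
\end{aligned}
$$
Let $\chi:[0,1]\to[0,1]$ be smooth, zero near the endpoints, and equal to 1 on $[\theta,1-\theta]$. The networks are
$$g_i(y)=\bar g_i(\lfloor y\rfloor)\prod_l\chi(y^{(l)}-\lfloor y^{(l)}\rfloor),$$
where $y^{(l)}$ are the coordinates of $y$. The flow $f$ applies
$$y_1\leftarrow y_1+g_1(y_2),\qquad y_2\leftarrow y_2+g_2(y_1),\qquad y_1\leftarrow y_1+g_3(y_2). \tag{4}$$

This is a smooth volume-preserving bijection. A point whose fractional parts all lie in $[\theta,1-\theta]$ keeps those fractional parts, and its bin moves as
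$$(\xi,\eta)\mapsto(\xi+T\eta,\ \eta)\mapsto(\xi+T\eta,\ \pi(\xi,\eta))\mapsto(0,\ \pi(\xi,\eta)).$$
The last two steps are Bennett's method of computing an output and then erasing the input [6].

The flow models the data almost perfectly. Choose a smooth positive product prior $p$, independent of $S$ and $\pi$, with two properties:

- $-\log p\le b+h+\tfrac12$ on the bins indexed by $\{0\}\times Z$;
- $-\log p\le B=O(d\log(dT))$ on $[-3T^2,3T^2]^d$, which contains $f([0,T)^d)$.

Uniform dequantization noise has density $2^{-b}$ in these units. It has a fractional part outside $[\theta,1-\theta]$ with probability at most $2d\theta$. So the dequantization objective is at most $h+\frac12+2d\theta B$, which is $h+1$ for $\theta=1/(4dB)$. Taking $|\chi'|=O(1/\theta)$, the Lipschitz constants of $f$ and $f^{-1}$ are polynomial in $d$ and $T$.

Running $f$ or $f^{-1}$ on a bin center computes $\pi$ or $\pi^{-1}$. Thus $C=\pi$ is an $(r,b,h)$-codec with $v=0$ that makes three evaluations per datapoint in each direction. It is the dequantization scheme of [1] without the Gaussian noise, which is unnecessary when layers map bin centers to bin centers.

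### 3.4 The lower bound

In the next theorem, probabilities and expectations include the choice of the flow. In particular, for each code that is always lossless, some fixed flow in the family satisfies the bound in part (i).

**Theorem 3.** *Let $n\le Q$ and $4hQ^2\le2^h$, and put $\lambda=\log(4Q^2/n)$. Consider a black-box code with budget $Q$ for the random flow (4), with error probability at most $1/(r+a)$. Suppose that the encoder makes at most $R$ passes, or that the decoder does.*

*(i) The net codelength is at least*
$$\Lambda-\frac rh(\lambda+7).$$

*(ii) If $r\ge2h+\lambda$ and the net codelength is at most $h+1$, then*
$$h-aG\le(\lambda+12)(1+G).$$

The proof is in Appendix A. The idea is that a decoder has essentially two ways to learn a datapoint. It can name the datapoint unaided, at a cost of about $r$ bits. Or it can invert a latent that the encoder computed, which takes $b+h$ bits and returns $b$ of them. The returned bits arrive only when the batch has been answered. So each pass can use up only a fraction $h/(b+h)$ of what remains of the message.

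**Corollary 4.** *Let $d,n\to\infty$ with $w$, $k$, $h/d$ and $a/d$ fixed, and let $6n\le Q\le2^{o(d)}$. Consider the codes of Theorem 3, with the limit on passes imposed on either party or on both.*

*(i) The least net codelength with $R$ passes is $\Lambda+o(d)$.*

*(ii) Suppose also that $a=0$, $h<r/2$, $n\ge b$ and $Q=n^{1+o(1)}$. The least number of passes that attains net codelength at most $h+1$ is*
$$\left\lceil\frac{\log(h/\log n)}{\log(1+h/b)}+o(1)\right\rceil . \tag{5}$$

*Proof.* Part (i) combines Theorem 1, with $v=0$, and Theorem 3(i), with $\lambda=o(d)$.

For (ii), we have $\lambda+12=(1+o(1))\log n$, so Theorem 3(ii) gives the lower bound. For the upper bound, take $R=O(\log(h/\log n))$. Then $R=O(\log n)$ and $R\log n=o(h)$, so the left side of (3) is
$$(1-o(1))(1+h/b)^R\log n.$$
Hence (3) holds for an $R$ of the form (5). Since $p_{\rm coll}\le n^22^{-h}$, Theorem 2 gives expected message length $nh+O(\log n)$, header included. ∎

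**A single large input.** Applying (4) to each of $n$ patches gives a three-layer flow on $\mathbb R^{nd}$ whose Lipschitz constants do not depend on $n$. Counting one evaluation per patch, Theorem 3 applies to a single input of this flow. It therefore limits parallelism over dimensions as well as over datapoints.

**Small networks.** The functions $\bar g_i$ are large random tables, but this is inessential for efficient codes. Given permutations $P_1$ of $\{0,1\}^r$ and $P_2$ of $\{0,1\}^{b+h}$, set
$$S=\{P_1(s,0):s\in\{0,1\}^h\},\qquad \pi(P_1(s,0),u)=P_2(s,u).$$
Uniform permutations give the distribution above. Strong pseudorandom permutations [7], if they exist, give polynomial-size circuits for the $\bar g_i$. Success and message length can be tested efficiently. So Theorem 3(i) then holds, up to a negligible term, for lossless black-box codes running in time polynomial in $d$, when $h=\Theta(d)$.

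## 4 Numerical illustration

Table 1 evaluates (1) at parameters reported in [1], with $r=8$ bits per dimension and no auxiliary bits. These are calculations rather than experiments. They give the limiting rates of Algorithm 1 when headers are ignored and raw storage is the only fallback. They are not lower bounds for the trained models.

**Table 1:** The codelength $\Lambda$, in bits per dimension.

| Model and data | $h$ | $b$ | $R=1$ | $R=4$ | $R=16$ | $R=64$ |
|---|---|---|---|---|---|---|
| Flow, CIFAR10 | 3.12 | 51.8 | 7.35 | 6.03 | 4.10 | 3.17 |
| Flow, ImageNet 32×32 | 3.88 | 40 | 7.31 | 6.02 | 4.39 | 3.89 |
| VAE, ImageNet 32×32 | 4.48 | 2.5 | 5.32 | 4.51 | 4.48 | 4.48 |

The ratio $h/b$ matters however long the dataset is. On ImageNet the flow has the better net codelength, but under this schedule it overtakes the variational autoencoder (VAE) only at 15 passes.

## 5 Related work

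Bits-back coding [8] was made practical by chaining datapoints on a stack [9], and extended to flows in [1]. Later work reduces its auxiliary bits by interleaving latent layers [10], coupling Monte Carlo samples [11], or changing the model so that part of a datapoint supplies bits for the rest [12]. The last of these papers explicitly identifies auxiliary bits as an obstacle to parallel coding. iFlow [13] replaces the Gaussian noise of [1] with faster uniform coding and retains bits-back dequantization. Integer discrete flows [14] avoid dequantization by using a different model class. We know of no earlier lower bound relating auxiliary bits to passes. For autoregressive language models, Yan et al. [15] study a different tradeoff between calls and bits, for coders that predict several tokens independently.

The closest precursor of Algorithm 1 is HiLLoC [3], which starts the chain with a conventional codec and enlarges its patches as the stack grows. We add the quantitative schedule and the proof that it is optimal in the worst case. The saving of $\log n!$ bits for unordered data is well known [4, 5]. Algorithm 2 keeps the order and uses it to start the chain.

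The lower bound belongs to the incompressibility method of Gennaro and Trevisan [16]. Wee [17] gave oracles relative to which a samplable source of low pseudoentropy cannot be compressed efficiently. Our source can be compressed to its entropy, and the question is how many rounds that takes. The idea of reading a schedule off an arbitrary algorithm's oracle queries comes from pebbling lower bounds [18, 19].

## 6 Conclusion

We found the worst-case tradeoff between passes, auxiliary bits and codelength for black-box compression with coupling flows. The auxiliary bits of local bits-back coding can be amortized, or even eliminated, but in the worst case only through sequential passes. Each pass multiplies the usable supply by about $1+h/b$.

The hard flows vary at the scale of the discretization, so the result leaves room for smaller $b$ on smoother models. It also does not cover codes that inspect the weights. Determining the least possible $b$ under given bounds on a flow's derivatives is a natural next question.

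## A Details on the lower bound

We prove Theorem 3. We may assume that $\mathbb E|M|$ is finite and that all of the code's randomness is in the shared string. Put
$$\alpha=h-\lambda,\qquad \varepsilon=\frac{\mathbb E|M|}{n}-a-h+3 .$$
The hypothesis $4hQ^2\le2^h$ gives $0<\alpha\le h$.

### A.1 Reduction to queries

A *forward query* $(x,u)$ returns $\pi(x,u)$ if $x\in S$, and otherwise reports that $x\notin S$. A *backward query* $z\in Z$ returns $\pi^{-1}(z)$.

The network $g_1$ is known in advance. An evaluation of $g_2$, with its derivatives, is determined by one forward query. An evaluation of $g_3$ is determined by one backward query. So the code makes at most $Q$ queries, and at least one of the following holds:

- the decoder makes its backward queries in $R$ batches;
- the encoder makes its forward queries in $R$ batches.

Batches may be empty. The queries within a batch are answered in a fixed order.

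An *entry* is a pair $((x,u),z)$ with $\pi(x,u)=z$. A query is *fresh* if it reveals an entry that no earlier query of the same procedure revealed. Let
$$D=\{x_1,\dots,x_n\}\times\{0,1\}^b .$$

### A.2 The cost of predicting an answer

Consider a procedure that knows $S$, the data, the auxiliary bits and the shared string, and makes at most $Q$ queries. Before each query it names a *target set* of at most $Q$ possible answers. Queries are scored as follows:

- a fresh query whose answer is in the target set scores $b+\alpha$;
- any other fresh backward query whose answer is in $D$ scores $\alpha$;
- all remaining queries score zero.

**Lemma 5.** *The total score $W$ satisfies $\mathbb E2^W\le e^n$. If the procedure takes a message $m$ as a parameter and has score $W(m)$, then*
$$\mathbb EW(M)\le\mathbb E|M|+n\log e .$$

*Proof.* Given the procedure's inputs, $\pi$ is a uniform bijection. Given also the earlier answers, the answer to a fresh query is uniform on at least $2^{b+h}-Q\ge2^{b+h-1}$ values. The conditional expectation of $2^{\text{score}}$ for one query is therefore at most
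$$1+\frac{2^{b+\alpha}Q+2^\alpha n2^b}{2^{b+h-1}}\le1+4Q\,2^{-\lambda}=1+\frac nQ .$$
Multiplying over at most $Q$ queries proves the first claim.

By Kraft's inequality,
$$\mathbb E\,2^{W(M)-|M|}\le\sum_m2^{-|m|}\,\mathbb E\,2^{W(m)}\le e^n .$$
Jensen's inequality gives the second claim. ∎

### A.3 Classifying the datapoints

Run the encoder and then the decoder. For this classification only, let the decoder finish with a forward query $(\hat x_i,0)$ for each datapoint $\hat x_i$ that it outputs.

In a successful run, every distinct data value $x$ has a *first contact*: the first decoder query in whose argument or answer $x$ occurs. Call $x$ *guessed* if its first contact is a forward query. Otherwise its first contact is a backward query, and we call the entry revealed there the *entry of $x$*. In that case:

- $x$ is *lucky* if the first query to reveal its entry, in the joint run, is a backward query;
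- $x$ is *regular* if that query is a forward query.

For a regular value this forward query belongs to the encoder, since the decoder had no earlier contact with $x$.

In a failed run, no value is counted in any class. Let $p_{\rm g},p_{\rm l},p_{\rm r}$ be the expected numbers of guessed, lucky and regular values, divided by $n$. The expected number of repeated datapoints is at most $n^22^{-h}$. Hence
$$p_{\rm g}+p_{\rm l}+p_{\rm r}\ge1-\frac1{r+a}-n2^{-h}\ge1-\frac2h .$$

Apply Lemma 5 to the joint run, without the appended queries and with empty target sets. Each lucky value contributes a different query of score $\alpha$, so $\alpha p_{\rm l}\le\log e<2$. It follows that
$$\alpha p_{\rm r}\ \ge\ \alpha(1-p_{\rm g})-4\ \ge\ h(1-p_{\rm g})-\lambda-4 . \tag{6}$$

### A.4 Regular values need passes

**Lemma 6.** $\displaystyle \alpha p_{\rm r}\le(h+a+\varepsilon)\frac{G}{1+G}$.

*Proof.* We divide the regular values into $R$ groups, of random sizes $k_1,\dots,k_R$. For each $j$ we give a procedure with parameter $m$ such that
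$$W(M)\ge\alpha(k_1+\dots+k_{j-1})+(b+\alpha)k_j . \tag{7}$$
Target sets are empty unless specified. In a failed run (7) is trivial, so consider a successful one.

*The decoder is limited.* Group $j$ consists of the regular values whose first contact is in the decoder's $j$th backward batch. The procedure runs the decoder on $m$ until it submits that batch, and leaves the batch unanswered. It then runs the encoder, using the pending batch as the target set for every forward query.

Take $m=M$. For a value in an earlier group, the first contact is a fresh backward query with answer in $D$, and it scores $\alpha$. For a value in group $j$, the partial run of the decoder has not revealed its entry. The encoder first reveals that entry by a forward query. This query is fresh and its answer is in the pending batch, so it scores $b+\alpha$. Different values have different entries, which proves (7).

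*The encoder is limited.* Number the encoder's forward batches from last to first. Group $j$ consists of the regular values whose entries are first revealed in batch $j$. The procedure runs the encoder until it submits batch $j$, and leaves the batch unanswered. It then runs the decoder on $m$, using the pending batch as the target set for every backward query.

Take $m=M$. The partial run of the encoder has revealed none of the entries of groups $1,\dots,j$. So the first contacts of those values are fresh backward queries. Their answers lie in $D$, and for group $j$ they lie in the pending batch. This proves (7) again.

In both cases the procedure makes at most $Q$ queries. Put
$$\mu=h+a+\varepsilon=\frac{\mathbb E|M|}{n}+3,\qquad \tau_j=\frac{\mathbb E(k_1+\dots+k_j)}{n}.$$
Lemma 5 and (7) give $\alpha\tau_{j-1}+(b+\alpha)(\tau_j-\tau_{j-1})\le\mu$. Equivalently,
$$\mu-\alpha\tau_j\ge\frac b{b+\alpha}\,(\mu-\alpha\tau_{j-1}).$$
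Since $\tau_0=0$, $\tau_R=p_{\rm r}$ and $\alpha\le h$, we obtain $\mu-\alpha p_{\rm r}\ge\mu/(1+G)$. ∎

### A.5 Guessed values need bits

**Lemma 7.** *With $\gamma=\max(0,\,r-h-\lambda)$, we have $\gamma p_{\rm g}\le\varepsilon$. In particular, $\varepsilon\ge0$.*

*Proof.* Run the decoder alone on a fixed message $m$, including the appended queries. It makes at most $2Q$ queries. Let $V(m)$ count its forward queries $(x,u)$ for which $x\in S$ and $x$ has not occurred in an earlier argument or answer.

Given the earlier answers, $S$ is uniform among the sets of size $2^h$ that agree with the known members and nonmembers. This holds because all such sets give those answers the same likelihood. A new $x$ therefore lies in $S$ with probability at most $2^h/(2^r-2Q)\le2^{h-r+1}$. If $\gamma>0$, this gives
$$\mathbb E\,2^{\gamma V(m)}\le(1+2^{1-\lambda})^{2Q}\le e^{n/Q}\le e .$$
The bound $e$ also holds if $\gamma=0$.

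Now fix $S$, $\pi$ and the shared string. These determine $V(m)$ and the decoder's output on $m$. The data and auxiliary bits are still uniform on $2^{n(h+a)}$ possibilities. So the conditional probability of a successful run with $M=m$ is at most $2^{-n(h+a)}$.

Let $I$ be the indicator of success. Treating failed and successful runs separately,
$$\mathbb E\,2^{\,I\cdot(n(h+a)+\gamma V(M))-|M|}\le1+\sum_m2^{-|m|}\,\mathbb E\,2^{\gamma V(m)}\le1+e<4 .$$
Every guessed value is counted by $V(M)$. Jensen's inequality now yields
$$n(h+a)\Big(1-\frac1{r+a}\Big)+\gamma np_{\rm g}\le\mathbb E|M|+2 .$$
Divide by $n$ and use $h+a\le r+a$. ∎

### A.6 Combining the bounds

Insert (6) into Lemma 6 and multiply by $1+G$. After cancelling $hG$, we get
$$h-aG\le\varepsilon G+(1+G)(hp_{\rm g}+\lambda+4). \tag{8}$$

For part (i), Lemma 7 gives $(r-h)p_{\rm g}\le\varepsilon+\lambda$. Multiplying (8) by $r-h$ yields
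$$
\begin{aligned}
(r-h)(h-aG)&\le\varepsilon\big[(r-h)G+h(1+G)\big]+(1+G)\big[h\lambda+(r-h)(\lambda+4)\big]\\
&\le\varepsilon(h+rG)+(1+G)\,r(\lambda+4).
\end{aligned}
$$
Divide by $h+rG$, which is at least $h(1+G)$. Together with $\varepsilon\ge0$, this gives
$$\varepsilon\ge(r-h)\phi-\frac rh(\lambda+4).$$
The net codelength is $h+\varepsilon-3$, so it is at least $\Lambda-(r/h)(\lambda+7)$.

For part (ii), the hypotheses give $\varepsilon\le4$ and $\gamma\ge h$. Lemma 7 then gives $hp_{\rm g}\le4$, and (8) becomes
$$h-aG\le4G+(1+G)(\lambda+8)\le(\lambda+12)(1+G).$$
This completes the proof of Theorem 3. ∎

## B Decoding algorithms

The batch sizes depend only on public parameters, and codewords can be separated without evaluating the model.

> **Decoding for Algorithm 1**
>
> 1. For $j=R,\dots,1$:
>    - (a) Pop $n_j$ codewords and apply $C^{-1}$ to all of them in one pass, obtaining the pairs $(x_i,u_i)$.
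>    - (b) Concatenate the $u_i$, XOR with the shared bits of batch $j$, and push the result.
> 2. Read the auxiliary bits and the raw datapoints from the top of the stack.

> **Decoding for Algorithm 2**
>
> 1. If the flag is 0, read the raw data and stop.
> 2. For $j=R,\dots,1$:
>    - (a) Pop a set of $n_j$ codewords and apply $C^{-1}$ to all of them in one pass.
>    - (b) Sort the pairs $(x_i,u_i)$ by $x_i$. Concatenate the $u_i$ in this order, XOR with the shared bits of batch $j$, and push the result.
> 3. Read the permutations from the top of the stack and undo the sorting.

Each iteration reverses steps 2(b) and 2(c) of the encoder. The final stack is therefore the encoder's initial stack, with any added zeros beneath it, and both codes are lossless.
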